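\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\dist}{\mathrm{dist}}
\allowdisplaybreaks

\title{Mixed Memberships or More Communities?\\ The Minimax Detection Rate in Sparse Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose the $n$ nodes of a network have mixed memberships over $K$ communities. A rival description uses no mixing but more communities: it says that the network follows a degree-corrected block model with at most $L\geq K$ blocks. We ask when the data can rule this description out.

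We work in the degree-corrected mixed membership model, and measure the departure from $L$ blocks in the degree-weighted $\ell^1$-loss of Jin and Ke. Let $d$ be the order of the average degree. We show that the smallest detectable departure has order
\[
\frac{n^{-1/(4m)}}{\sqrt{md}},\qquad m=\min\{L-K+1,\lceil\log n\rceil\},
\]
as long as this is below $L^{-1/(K-1)}$, the order of the largest possible departure. The lower and upper bounds match up to constants that do not depend on $n$, $d$ or $L$.

We assume a fixed, positive, non-singular connectivity matrix, a positive fraction of nearly pure nodes in each community, $L\leq n^{2/3}$, and $d\geq C_0m$ for a constant $C_0$. The network must be sparse ($d=o(\sqrt n)$ when degrees are comparable), with no expected degree far below the average. Hubs are allowed, and so is bounded $d$ when $L$ is fixed.

For Dirichlet memberships and comparable degrees, we also find how many blocks are needed to imitate the whole network, provided this number is at most $n^{2/3}$. It has order $(d\log n)^{(K-1)/2}$ when $d\geq\log n$, and $(\log n/\log\log n)^{K-1}$ when $d$ is a large constant.
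\end{abstract}

\section{Introduction}

Let $A\in\{0,1\}^{n\times n}$ be the adjacency matrix of an undirected network without self-edges. In a mixed-membership description with $K$ communities, node $i$ carries a probability mass function (PMF) $\pi_i\in\R^K$, and $\pi_i(k)$ is its weight on community $k$. In a block description with $L$ blocks, each node lies in exactly one block.

The two descriptions compete. Take a network of political books with a conservative and a liberal community. The books in between can be given mixed memberships, or they can be put in a few extra blocks, such as ``neutral'' and ``leaning liberal''.

The choice matters. Under a block model, the labels can be recovered with exponentially small error \cite{Gao}. For mixed memberships, Jin and Ke \cite{JinKe} proved that the error is at least of order $d^{-1/2}$, where $d$ is the order of the average degree; see also \cite{MixedSCORE,KeWang}. Yet the parameter class in \cite{JinKe} is close to a block model. Its mixed nodes form boundedly many clusters of radius $1/\log(n)$, and shrinking each cluster to a point gives a block model with a few more blocks.

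This raises a question that comes before estimation: \emph{how far from having $L$ blocks must a network be before the data reveal it?} Below, we set up the testing problem, give a lower bound, and show that it is achievable.

\subsection{Model}

The entries $A(i,j)$, $i<j$, are independent Bernoulli variables with means $\Omega_{ij}$. The degree-corrected mixed membership (DCMM) model \cite{MixedSCORE} takes
\begin{equation}\label{DCMM}
\Omega_{ij}=\theta_i\theta_j\cdot\pi_i'P\pi_j .
\end{equation}
Write $\Pi=[\pi_1,\ldots,\pi_n]'$ and $\Theta=\mathrm{diag}(\theta)$. Let $\bar\theta$, $\theta_{\min}$ and $\theta_{\max}$ be the mean, minimum and maximum of the $\theta_i$'s, and put
\[
d=n\bar\theta^2,\qquad d_i=\theta_i\|\theta\|_1=(\theta_i/\bar\theta)\,d .
\]
Throughout, we fix $K\geq2$, a constant $c\in(0,1/K)$, a positive sequence $\zeta_n\to0$, and a symmetric non-singular $P\in\R^{K\times K}$ with unit diagonals and positive entries. The degree parameters range over
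\[
\cQ_n=\bigl\{\theta\in(0,\infty)^n:\ \theta_{\min}\geq c\bar\theta,\ \ \|P\|_{\max}\,\theta_{\max}\|\theta\|\leq\zeta_n\bigr\}.
\]
The second condition is sparsity. When the $\theta_i$'s are comparable, it amounts to $d=o(\sqrt n)$. The ratio $\theta_{\max}/\theta_{\min}$ may grow polynomially. For example, Pareto degrees with finite variance are allowed when $d$ is at most a power of $\log(n)$.

The degree-corrected block model (DCBM) \cite{KarrerNewman} with at most $L$ blocks takes
\begin{equation}\label{DCBM}
\Omega_{ij}=\vartheta_i\vartheta_j\cdot B(z_i,z_j),\qquad z_i\in\{1,\ldots,L\}.
\end{equation}
Let $\cB_n(L)$ be the set of all such matrices with $\sum_i\max_j\Omega_{ij}^2\leq\zeta_n^2$. Apart from this sparsity condition, the labels $z_i$, the parameters $\vartheta_i\geq0$ and the symmetric nonnegative matrix $B$ are arbitrary. If $\theta\in\cQ_n$ and $\Pi$ has at most $L$ distinct rows, then \eqref{DCMM} belongs to $\cB_n(L)$.

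\subsection{The testing problem}

The degree-weighted loss of \cite{JinKe} is $\cL(\Pi^0,\Pi)=n^{-1}\sum_i(\theta_i/\bar\theta)^{1/2}\|\pi_i^0-\pi_i\|_1$. We define the distance to $L$ blocks by
\[
\cD_L(\Pi)=\min\bigl\{\cL(\Pi^0,\Pi):\ \text{the rows of $\Pi^0$ are PMFs and take at most $L$ values}\bigr\}.
\]
The simplex is covered by $L$ balls of radius $O(L^{-1/(K-1)})$, and the weights in $\cL$ average to at most $1$. So $\cD_L(\Pi)=O(L^{-1/(K-1)})$ for every $\Pi$.

Let $\cN_k=\{i:\pi_i(k)\geq3/4\}$ be the set of nearly pure nodes of community $k$, and let
\[
\cG_n(L,\epsilon;\theta)=\bigl\{\Pi:\ |\cN_k|\geq cn\text{ for }1\leq k\leq K,\ \ \cD_L(\Pi)\geq\epsilon\bigr\}.
\]
A test $\phi$, possibly randomized, rejects the block model when $\phi=1$. Its risk is
\[
\cR(\phi;\epsilon)=\sup_{\Omega\in\cB_n(L)}\PP(\phi=1)+\sup_{\Pi\in\cG_n(L,\epsilon;\theta)}\PP(\phi=0),
\]
where a supremum over the empty set is $0$. The rate is
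\begin{equation}\label{rate}
\rho_n=\frac{n^{-1/(4m)}}{\sqrt{m\cdot n\bar\theta^2}},\qquad m=\min\{L-K+1,\ \lceil\log(n)\rceil\}.
\end{equation}
The constants in the next two theorems depend only on $(K,P,c,\alpha)$.

\subsection{Lower bound}

\begin{thm}[Lower bound]\label{thm:LB}
Fix $\alpha\in(0,1)$. There is a constant $c_1>0$ such that, for all large $n$, all $K\leq L\leq n^{2/3}$ and all $\theta\in\cQ_n$ with $d\geq m$,
\[
\inf_\phi\ \cR\Bigl(\phi;\ c_1\min\bigl\{\rho_n,\,L^{-1/(K-1)}\bigr\}\Bigr)\geq1-\alpha .
\]
This remains true if the alternative must have $cn$ exactly pure nodes in each community.
\end{thm}

\subsection{Achievability}

\begin{thm}[Upper bound]\label{thm:UB}
Fix $\alpha\in(0,1)$. There are constants $C_0,C_1$ and a test $\phi^*$, depending only on $(n,K,L,\alpha)$, such that for all large $n$, all $K\leq L\leq n^{2/3}$ and all $\theta\in\cQ_n$ with $d\geq C_0m$,
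\[
\cR(\phi^*;\ C_1\rho_n)\leq\alpha .
\]
\end{thm}

Hence $\rho_n$ is the minimax detection rate whenever $\rho_n\leq L^{-1/(K-1)}$. It compares with the estimation rate $d^{-1/2}$ of \cite{JinKe} as follows.
\[
\begin{array}{c|ccccc}
L & K & K+1 & K+2 & \cdots & \geq\log(n)\\ \hline
\text{order of }\rho_n/d^{-1/2} & n^{-1/4} & n^{-1/8} & n^{-1/12} & \cdots & 1/\sqrt{\log(n)}
\end{array}
\]
When $L=K$, we can detect mixing that is $n^{1/4}$ times smaller than the estimation rate. The first spare block halves the exponent. With $\log(n)$ spare blocks, only a factor $\sqrt{\log(n)}$ is left.

If $L$ grows further, even a continuous spread of memberships cannot be told from blocks. The next theorem locates this point for the Dirichlet memberships of \cite{Airoldi}. Let
\[
\kappa_n=\frac{\log(n)}{\log\bigl(1+\sqrt{\log(n)/d}\,\bigr)} .
\]
So $\kappa_n\asymp\sqrt{d\log(n)}$ if $d\geq\log(n)$, and $\kappa_n\asymp\log(n)/\log\log(n)$ if $d\asymp1$.

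\begin{thm}[Number of blocks needed to imitate mixed memberships]\label{thm:blocks}
Fix $\alpha\in(0,1)$ and a Dirichlet law $F$ with positive parameters. Let $\PP_F$ be the law of $A$ under \eqref{DCMM} when the $\pi_i$'s are iid from $F$. There are positive constants $C_0,C_2,c_2$, depending only on $(K,P,c,\alpha,F)$, such that the following hold as $n\to\infty$, for $\theta\in\cQ_n$ with $\theta_{\max}\leq\bar\theta/c$ and $d\geq C_0$.
\begin{itemize}
\item[(a)] There is a law $G$ with at most $C_2\kappa_n^{K-1}$ atoms such that $\mathrm{TV}(\PP_F,\PP_G)\to0$. This part holds for every law $F$ on the simplex.
\item[(b)] If $K\leq L\leq\min\{c_2\kappa_n^{K-1},n^{2/3}\}$, there is a test $\phi$ such that
\[
\sup_{\Omega\in\cB_n(L)}\PP(\phi=1)+\PP_F(\phi=0)\leq\alpha+o(1).
\]
\end{itemize}
\end{thm}

In (a), $\PP_G$ is a mixture of block models. So a goodness-of-fit test that is valid for all DCBMs with $C_2\kappa_n^{K-1}$ blocks has only trivial power against $\PP_F$.

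\medskip
{\bf Remark}. Goodness-of-fit tests for block models include \cite{Lei,ZhangAmini,GoF}. These papers give null limits and sufficient conditions for power. Detection boundaries are known for testing one community against several \cite{SignedPolygon,CammarataKe} and for testing degree corrections \cite{MukherjeeSen}. We are not aware of a minimax rate for the present problem, even when $L=K$. From Zhang and Amini \cite{ZhangAmini} we take the step of compressing each row of $A$ to a multinomial vector. Their statistic also uses estimated row labels. Ours does not, since in our setting the blocks may be far too close to be recovered.

\medskip
{\bf Remark}. Parts of \eqref{rate} have counterparts for independent data. The factor $n^{-1/4}$ is that of signal detection \cite{IngsterSuslina}. Exponents that shrink with the number of spare atoms occur in finite mixtures \cite{HeinrichKahn,WuYang}. The gain $\sqrt{\log(n)}$ occurs in nonsmooth functional estimation \cite{CaiLow} and in binomial mixtures \cite{Vinayak}. Theorem~\ref{thm:blocks} is analogous to approximation by finite Gaussian mixtures \cite{MaWuYang}. We use tools from this literature: moment-matching priors, local moment matching \cite{HanJiaoWeissman}, and moment matrices \cite{Lindsay}.

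\medskip
{\bf Remark}. The test $\phi^*$ uses exhaustive search, and we make no claim about running time. We also do not treat dense networks, a matrix $P$ that changes with $n$, or the upper bound when $d<C_0m$.

\medskip
Two arguments carry the proofs. For the lower bound, we write the network as a random function of $n$ independent multinomial samples, which removes the dependence between rows. For the upper bound, the main difficulty is to get constants free of $L$. The one-dimensional moment comparison of \cite{WuYang} bounds a Wasserstein distance by $O(L\,t^{1/(2L)})$ when one law has $L$ atoms and the first $2L$ moments differ by at most $t$. We only need the average distance to the atoms, but we need it to be $O(t^{1/(2L)}/L)$ for small $t$, in dimension $K-1$. Lemma~\ref{lem:poly} constructs a polynomial that achieves this.

In the proofs, $p=K-1$, $|\cdot|$ is the Euclidean norm, and $e_1,\ldots,e_K$ is the standard basis of $\R^K$. The letter $C$ denotes constants that depend only on $K$. The letters $C',c'$ denote positive constants that may also depend on $(P,c,\alpha)$, and on $F$ in Section~\ref{sec:blocks}.

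\section{Proof of Theorem~\ref{thm:LB}}

\subsection{Reduction to independent samples}\label{sec:colors}

Let $W=(1-b)I_K+(b/K)\mathbf{1}_K\mathbf{1}_K'$, with $b\in(0,1)$ so small that $\widetilde P=W^{-1}PW^{-1}$ has positive entries. Let $\tau=\|\widetilde P\|_{\max}$. For large $n$, $\tau\theta_{\max}^2\leq1$. We generate $A$ by a noisy version of the edge-wise sampling in \cite{Airoldi}.
\begin{itemize}
\item Each pair $\{i,j\}$ is declared active with probability $\tau\theta_i\theta_j$, independently.
\item For each active pair, $i$ draws a color $k$ from the PMF $W\pi_i$, and $j$ draws a color $l$ from $W\pi_j$.
\item The edge is then formed with probability $\widetilde P(k,l)/\tau$.
\end{itemize}
The resulting edge probabilities are those in \eqref{DCMM}.

Let $N_i^\circ$ be the number of active pairs that contain $i$. The active pairs do not depend on $\Pi$. If the $\pi_i$'s are independent, then given the active pairs, the color sequences of different nodes are independent. So the Kullback--Leibler divergence between the network laws under two product priors is at most the sum over $i$ of the expected divergences between the two laws of the $N_i^\circ$ colors of node $i$. The same holds for total variation.

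\begin{lem}\label{lem:match}
Let $F$ and $G$ be laws on PMFs within $\ell^1$-distance $\ell$ of a PMF $u$, with equal moments of every total degree below $s$. Let $f_N$ and $g_N$ be the densities of a sequence of $N$ colors under $\pi\sim F$ and $\pi\sim G$, with respect to $(Wu)^{\otimes N}$. If $d_i\leq d/c$, then in the $L^2$-norm of that measure,
\[
\E\|f_{N_i^\circ}-g_{N_i^\circ}\|^2\leq4\sum_{j\geq s}\bigl(C'd\ell^2/j\bigr)^j .
\]
\end{lem}

\begin{proof}
Put $\langle v,w\rangle_u=\sum_k(Wv)_k(Ww)_k/(Wu)_k$, and note that $(Wu)_k\geq b/K$. The likelihood ratios of $\pi$ and $\tilde\pi$ have inner product $(1+\langle\pi-u,\tilde\pi-u\rangle_u)^N$. Therefore
\[
\|f_N-g_N\|^2=\sum_{j}\binom Nj\iint\langle\pi-u,\tilde\pi-u\rangle_u^j\;d(F-G)(\pi)\,d(F-G)(\tilde\pi).
\]
The double integral vanishes for $j<s$ and is always at most $4(K\ell^2/b)^j$. Finally, $\E\binom{N_i^\circ}{j}\leq(\tau d_i)^j/j!\leq(e\tau d_i/j)^j$.
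\end{proof}

\begin{lem}\label{lem:far}
Let $L\leq n^{2/3}$ and $h\geq n^{-2}$, and fix $\gamma>0$. Suppose at least $cn$ of the $\pi_i$'s are iid from $F$, and every union of $L$ closed $\ell^1$-balls of radius $h$ has $F$-mass at most $1-\gamma$. Then $\cD_L(\Pi)\geq c^{3/2}\gamma h/4$ with probability $1-o(1)$.
\end{lem}

\begin{proof}
Take an $(h/2)$-net of the simplex. There are $\exp(O(L\log n))=e^{o(n)}$ lists of $L$ net points. For each list, with probability $1-e^{-\Omega(n)}$, at least $\gamma cn/2$ nodes are at distance more than $h$ from all its points. By a union bound, any $L$ PMFs leave $\gamma cn/2$ nodes at distance at least $h/2$. Each weight $(\theta_i/\bar\theta)^{1/2}$ is at least $\sqrt c$.
\end{proof}

\subsection{The least favorable priors}

For a small constant $a\leq1/(4K)$, let
\[
h=a\min\{\rho_n,L^{-1/p}\},\qquad \ell=mh,\qquad J=\lfloor(L-K+1)/m\rfloor .
\]
Since $d\geq m$, we have $\ell\leq a$. Also, $L/(2K)\leq Jm\leq L-K+1$.

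Identify $t\in[0,1/K]^p$ with the PMF $e_1+\sum_{k=1}^pt_k(e_{k+1}-e_1)$. Consider the segments of length $\ell$ in the first coordinate direction that start at points of $2\ell\,\mathbb{Z}\times(h\mathbb{Z})^{p-1}$. The cube contains at least $(4K\ell)^{-1}(Kh)^{-(p-1)}\geq L/m$ of them, and any two are at least $h$ apart. Choose $J$ of them, $I_1,\ldots,I_J$, with starting points $u_1=e_1,u_2,\ldots,u_J$.

Fix $\gamma\in(0,1)$ with $(1-\gamma)(1-pc)>c$, which is possible because $c<1/K$. Define
\[
F=(1-\gamma)\delta_{e_1}+\frac{\gamma}{2J}\sum_{j=1}^J\bigl(\delta_{u_j}+\mathrm{Uniform}(I_j)\bigr).
\]
Let $F_j$ be $F$ conditioned on $I_j$. It has mass at least $1/2$ at $u_j$. By Gaussian quadrature, there is a law $G_j$ on $m$ points of $I_j$ with the same moments as $F_j$ up to degree $2m-1$. Put $G=\sum_jF(I_j)G_j$.

Make the $p\lceil cn\rceil$ nodes with the largest $\theta_i$ pure, with $\lceil cn\rceil$ of them in each of the communities $2,\ldots,K$. Every remaining node has $d_i\leq d/c$. Draw the remaining memberships iid from $G$ under the null prior, and iid from $F$ under the alternative prior.

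Under the null prior, $\Pi$ has at most $Jm+p\leq L$ distinct rows, so $\Omega\in\cB_n(L)$. Under the alternative prior, community $1$ has at least $cn$ pure nodes with probability $1-o(1)$. Moreover, $L$ balls of radius $h/(8K)$ cover a total length at most $Lh/(4K)\leq J\ell/2$ of the segments, so they miss $F$-mass at least $\gamma/4$. By Lemma~\ref{lem:far}, $\Pi\in\cG_n(L,c'h;\theta)$ with probability $1-o(1)$.

It remains to compare the two network laws, $\PP_0$ and $\PP_1$. By joint convexity of the Kullback--Leibler divergence, it is enough to compare the color laws under $G_j$ and $F_j$. Apply Lemma~\ref{lem:match} with $u=u_j$, $s=2m$ and radius $2\ell$. The atom of $F_j$ at $u_j$ gives $f_N\geq1/2$, so the divergence is at most $\int(g_N-f_N)^2/f_N\leq2\|f_N-g_N\|^2$. Since $d\ell^2\leq a^2m\,n^{-1/(2m)}$, we obtain, for small $a$,
\[
\mathrm{KL}(\PP_0,\PP_1)\leq8n\sum_{j\geq2m}\bigl(C'a^2n^{-1/(2m)}\bigr)^j\leq16\,(C'a^2)^{2}.
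\]
Choose $a$ so that Pinsker's inequality gives $\mathrm{TV}(\PP_0,\PP_1)\leq\alpha/2$. Then every test has risk at least $1-\alpha/2-o(1)$. \qed

\section{Proof of Theorem~\ref{thm:UB}}

We use three standard facts about polynomials on $\R^p$ of total degree at most $q$, where $q\geq1$.
\begin{itemize}
\item[(P1)] On a ball of radius $r$, every $1$-Lipschitz function is within $Cr/q$ of such a polynomial (Jackson's theorem \cite{NewmanShapiro}).
\item[(P2)] If the polynomial is bounded by $1$ on $\{|z|\leq r\}$, then it is bounded by $(2|z|/r)^q$ outside that ball (Chebyshev's growth bound, applied on lines through the origin).
\item[(P3)] The Euclidean norm of its coefficients is at most $C^q$ times its supremum on the unit ball. The same holds with the $L^2$-norm on a ball of radius $r_0$ inside $[0,1]^p$, with a constant that also depends on $r_0$.
\end{itemize}

\subsection{A polynomial that measures the distance to $L$ points}

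\begin{lem}\label{lem:poly}
Let $V$ be a list of $L\geq2$ points of $\R^p$, repetitions allowed, and let $f(x)=\dist(x,V)$. Let $\varepsilon,\delta\in(0,1]$ and $1\leq s\leq L$. Suppose every $x\in\R^p$ is at distance at least $\delta$ from at least $L-s$ points of the list. Put $\Lambda=\delta^{-2(L-s)}\varepsilon^{1-2s}$. Then there is a polynomial $\varphi$ of degree at most $2L$ such that
\begin{itemize}
\item[(i)] $\varphi\leq0$ on $V$;
\item[(ii)] $\varphi(x)\geq\min\{f(x),1\}\cdot1\{|x|\leq1\}-C\varepsilon/L$ for all $x\in\R^p$;
\item[(iii)] $|\varphi|\leq C^L\Lambda$ on the unit ball.
\end{itemize}
\end{lem}

\begin{proof}
Define
\[
\Phi(x)=\prod_{v\in V}\frac{|x-v|^2}{(1+|v|)^2}.
\]
It vanishes on $V$ and is at most $1$ on the unit ball. A multiple of $\Phi$ will do, except where many points of $V$ are crowded together. There we replace the crowded factors by a Jackson polynomial.

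Let $r_j=\varepsilon(j/L)^{100}$ for $1\leq j\leq L$. Since $L!\geq(L/e)^L$, the product of any $t$ distinct $r_j$'s is at least $e^{-100L}\varepsilon^t$. Let $f_1(x)\leq\cdots\leq f_L(x)$ be the distances from $x$ to the points of $V$. Then $f_1=f$, and $f_j\geq\delta$ for $j>s$. Let $\nu(x)$ be the largest $j$ with $f_j(x)\leq r_j$, or $0$ if there is none. We also note that
\begin{equation}\label{ratio}
\frac{w}{1+|v|}\geq\frac{w}{2+w}\geq\frac{\min\{w,1\}}{3}\qquad\text{if }|x|\leq1\text{ and }w\geq|x-v|.
\end{equation}

\emph{Step 1: points with $\nu\leq1$.} Let $|x|\leq1$. If $\nu(x)=1$, then $f(x)\leq\varepsilon/L$. If $\nu(x)=0$, then $f_j(x)>r_j$ for all $j$, and \eqref{ratio} gives
\[
\Phi(x)\geq C^{-L}\min\{f(x),1\}^2\,\varepsilon^{2s-2}\delta^{2(L-s)}.
\]
Enlarging $C$, we get
\begin{equation}\label{uncrowded}
C^L\Lambda\Phi(x)\geq(L/\varepsilon)\min\{f(x),1\}^2\geq\min\{f(x),1\}-\varepsilon/L .
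\end{equation}

\emph{Step 2: a local correction.} Let $|x_0|\leq1$ with $q=\nu(x_0)\geq2$. Write $r=r_q$ and $z=x-x_0$. Exactly $q$ points of $V$ are within $r$ of $x_0$. Call them near, and call the others far. By the maximality of $q$,
\begin{equation}\label{field}
\sum_{v\text{ far}}\frac{r}{|x_0-v|}\leq\sum_{j>q}(q/j)^{100}\leq\frac{q}{99}.
\end{equation}
For far $v$, let $t_v(x)=|x-v|^2/|x_0-v|^2-1$. With $b=\lfloor q/2\rfloor\geq q/3$, define
\[
Y=\sum_{v\text{ far}}t_v+\frac{q|z|^2}{99r^2},\qquad U=(1-Y/b)^b\prod_{v\text{ far}}(1+t_v).
\]
If $|z|\leq2r$, then $|t_v|\leq4|z|/|x_0-v|$. By \eqref{field}, $\sum|t_v|\leq4q|z|/(99r)$ and $|Y|\leq6q|z|/(99r)\leq b/2$. Using $1+t\leq e^t$, and $\log(1+t)\geq t-t^2$ for $|t|\leq1/2$, we obtain
\begin{equation}\label{bump}
0\leq U\leq e^{-q|z|^2/(99r^2)}\ \text{ if }|z|\leq2r,\qquad U\geq\tfrac12\ \text{ if }|z|\leq\frac{r}{8\sqrt q}.
\end{equation}
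Indeed, in the second range $\log U\geq-q|z|^2/(99r^2)-\sum t_v^2-Y^2/b\geq-q|z|^2/r^2\geq-1/64$.

By (P1), there is a polynomial $J$ of degree at most $q$ with $f-Cr/q\leq J\leq f$ on $\{|z|\leq2r\}$. Put $\psi_{x_0}=UJ$. Its degree is at most $2b+2(L-q)+q\leq2L$. It vanishes at the far points and is nonpositive at the near points. Moreover,
\begin{equation}\label{inside}
\psi_{x_0}\geq Uf-C(r/q)U\quad\text{and}\quad|\psi_{x_0}|\leq Cr\qquad\text{if }|z|\leq2r .
\end{equation}

Now let $|z|>2r$. The polynomial $(1-Y/b)^bJ$ has degree at most $2q$ and is bounded by $C^qr$ on $\{|z|\leq2r\}$. By (P2), it is bounded by $C^qr(|z|/r)^{2q}$ at $x$. Also $|x-v|\geq|z|/2$ for near $v$. Hence
\[
|\psi_{x_0}(x)|\leq C^Lr\prod_{v\in V}\frac{|x-v|^2}{\max\{|x_0-v|,r\}^2}.
\]
The number $\max\{f_j(x_0),r\}$ is at least $r_j$ for every $j$, and at least $\delta$ for $j>s$. So \eqref{ratio} and $r\leq\varepsilon$ give
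\begin{equation}\label{outside}
|\psi_{x_0}(x)|\leq C^L\Lambda\Phi(x)\qquad\text{if }|z|>2r .
\end{equation}

\emph{Step 3: summing the corrections.} For $j\geq1$ with $2^j\leq L$, let $\omega_j=r_{2^j}/(8\sqrt{2^{j+1}})$. Let $X_j$ be a maximal $\omega_j$-separated subset of
\[
E_j=\{x:\ |x|\leq1,\ 2^j\leq\nu(x)<2^{j+1}\}.
\]
For a center $x_0\in X_j$, the quantities of Step 2 satisfy $\omega_j\leq r/(8\sqrt q)\leq C\omega_j$. Each center is within $Cr_{2^j}$ of $V$, so there are at most $C^L$ centers in total.

Fix $x$, and call a center close if $|x-x_0|\leq2r$, with $r$ the radius of that center. By \eqref{bump} and the separation of $X_j$, the values $U(x)$ of the close centers in $X_j$ sum to at most $C$. If $x\in E_j$, one of these values is at least $1/2$. Also $\sum_jr_{2^j}/2^j\leq C\varepsilon/L$. Therefore \eqref{inside} gives
\[
2\sum_{x_0\text{ close}}\psi_{x_0}(x)\geq f(x)\cdot1\{|x|\leq1,\ \nu(x)\geq2\}-C\varepsilon/L .
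\]

Finally, take
\[
\varphi=2\sum_j\sum_{x_0\in X_j}\psi_{x_0}+C_3^L\Lambda\Phi,
\]
with $C_3=C_3(K)$ large. Half of the last term absorbs the centers that are not close, by \eqref{outside}. The other half satisfies \eqref{uncrowded}. This proves (ii). Property (i) holds term by term. Property (iii) follows from \eqref{inside}, \eqref{outside} and $r\leq\varepsilon\leq\Lambda$.
\end{proof}

\subsection{The test and its level}\label{sec:test}

Let $\eta=\eta(K)\in(0,1)$ be a small constant, chosen below, and put $D=2\min\{L,\lfloor\eta\log(n)\rfloor\}$. For large $n$, $4\leq D\leq2Km$. Write $s_{\min}$ for the smallest singular value.

\begin{enumerate}
\item Split the nodes into two sets $R$ and $S$ by fair coins. Choose disjoint $S_1,\ldots,S_K\subset S$, with indicator matrix $H\in\{0,1\}^{n\times K}$, to maximize $s_{\min}(H'AH)$.

\item For $i\in R$, let $T_i$ be the number of its neighbors in $S_1\cup\cdots\cup S_K$. List them in random order. Let $Z_{i,t}\in\{0,1\}^p$ have $k$th entry $1$ if the $t$th neighbor is in $S_k$.

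\item Discard $i$ if $T_i<2D$. Otherwise, let $N_i$ be the largest of $D,2D,4D,\ldots$ with $2N_i\leq T_i$, and put $\sigma_i=\sqrt{D/N_i}$. Round the average of the first $N_i$ vectors $Z_{i,t}$ to the nearest point $g_i$ of the lattice $\frac{\sigma_i}{2\sqrt p}\mathbb{Z}^p$. The nodes with a common value of $(N_i,g_i)$ form a \emph{cell} $I_{N,g}$. Let $n_N=\sum_g|I_{N,g}|$.

\item For each monomial $x^\beta=x_{k_1}\cdots x_{k_q}$ with $q\leq D$, let $\widehat x_{i,\beta}$ be the average of
\[
\prod_{l=1}^q\frac{Z_{i,t_l}(k_l)-g_i(k_l)}{\sigma_i}
\]
over distinct $t_1,\ldots,t_q\in(N_i,2N_i]$.

\item Consider a configuration $y^0=(y_i^0)$ of points of $\R^p$, one for each node that was kept, and put $x_i^0=(y_i^0-g_i)/\sigma_i$. Say that $y^0$ \emph{fits} if $|x_i^0|\leq a_n:=1+\sqrt{p\log(n)/D}$ for all $i$, and
\begin{equation}\label{fit}
\sum_N\Bigl[\sum_g\sum_{|\beta|\leq D}\Bigl(\sum_{i\in I_{N,g}}\bigl[\widehat x_{i,\beta}-(x_i^0)^\beta\bigr]\Bigr)^2\Bigr]^{1/2}\leq\frac{4C_4^D}{\alpha}\sum_N\sqrt{n_N},
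\end{equation}
where $C_4=C_4(K)$. Set $\phi^*=1$ if no configuration with at most $L$ distinct points fits.
\end{enumerate}

Step 1 uses only edges inside $S$. Given its outcome, the counts $\sum_{j\in S_k}A(i,j)$, for $i\in R$ and $1\leq k\leq K$, are independent, with means $\lambda_{ik}=\sum_{j\in S_k}\Omega_{ij}$. The rest of the test is a randomized function of these counts.

By \cite[Theorem 1]{KHJ}, a sum of independent Bernoulli$(q_j)$ variables has Kullback--Leibler divergence at most $(\sum_jq_j)^{-1}\sum_jq_j^3/(1-q_j)$ from the Poisson law with the same mean. Summed over all counts, this is at most $2K\zeta_n^2$ for large $n$, under the null and under the alternative. So, at a cost of $o(1)$ in every probability, \emph{we take the counts to be independent Poisson variables from now on.} Given the $T_i$'s, the vectors $Z_{i,t}$ are then independent, and those of node $i$ are identically distributed with mean
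\[
y_i=(\lambda_{i1},\ldots,\lambda_{ip})'/\|\lambda_i\|_1 .
\]
Write $x_i=(y_i-g_i)/\sigma_i$.

\begin{lem}\label{lem:fit}
For $C_4$ large, the true configuration $y$ fits with probability at least $1-\alpha/4-2p/n$. Also, $\PP(|x_i|\leq1\mid T_i)\geq1/2$ whenever $T_i\geq2D$.
\end{lem}

\begin{proof}
Condition on the $T_i$'s. The rounding error is at most $\sigma_i/4$, and the average in Step 3 has mean squared error at most $\sigma_i^2/D\leq\sigma_i^2/4$. Chebyshev's inequality gives the second claim. By Hoeffding's inequality,
\[
\PP(|x_i|>1+t)\leq2p\,e^{-2Dt^2/p}.
\]
Hence $\PP(\max_i|x_i|>a_n)\leq2p/n$ and $\E(1+|x_i|)^{2D}\leq C^D$.

Given the $g_i$'s as well, the $\widehat x_{i,\beta}$ are independent across $i$, with means $x_i^\beta$. Write each factor in Step 4 as a coordinate of $x_i$ plus a centered term, and expand. An average of products of $j$ centered terms is a completely degenerate $U$-statistic. Its second moment is at most
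\[
\sigma_i^{-2j}\binom{N_i}{j}^{-1}\leq(j/D)^j\leq1 .
\]
So $\E[\widehat x_{i,\beta}^{\,2}\mid g_i]\leq(1+|x_i|)^{2D}$, and the bracket in \eqref{fit}, at $y^0=y$, has expectation at most $C^Dn_N$. The inequalities of Jensen and Markov finish the proof.
\end{proof}

Under \eqref{DCBM}, $y_i$ depends on $i$ only through $z_i$, whatever the sets $S_k$ are. So $y$ has at most $L$ distinct points, and the type I error is at most $\alpha/4+o(1)$.

\subsection{Preparations under the alternative}\label{sec:prep}

Let $\Pi\in\cG_n(L,C_1\rho_n;\theta)$, with $C_1\geq1$.

\emph{The compression preserves distances.} By Bernstein's inequality and a union bound over $4^n$ pairs of node sets, with probability $1-o(1)$,
\[
|\mathbf{1}_I'(A-\Omega)\mathbf{1}_{J}|\leq C'n\sqrt d\qquad\text{for all sets }I,J .
\]
Let $\Gamma=H'\Theta\Pi/\|\theta\|_1$. Then $\|\Gamma\|\leq1$ and $H'\Omega H=nd\cdot\Gamma P\Gamma'$.

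With probability $1-o(1)$, $|\cN_k\cap S|\geq cn/3$ for all $k$. For the candidate $S_k=\cN_k\cap S$, the matrix $\Gamma$ is a diagonal matrix with entries at least $c^2/3$, times a row-stochastic matrix with diagonal entries at least $3/4$. So this candidate has $s_{\min}(\Gamma P\Gamma')\geq c'$. If $C_0$ is large, the maximizer in Step 1 has $s_{\min}(\Gamma P\Gamma')\geq c'/2$. Thus the nonnegative matrix $M=\Gamma P$ has all its singular values in $[c',C']$.

We have $\lambda_i=d_iM\pi_i$. So $\|\lambda_i\|_1\asymp d_i$ and $y_i=\Psi(\pi_i)$, where $\Psi(\pi)$ consists of the first $p$ coordinates of $M\pi/\|M\pi\|_1$. The inverse of $\Psi$ restores the last coordinate, applies $M^{-1}$ and normalizes. Hence
\begin{equation}\label{bilip}
c'\|\pi-\tilde\pi\|_1\leq|\Psi(\pi)-\Psi(\tilde\pi)|\leq C'\|\pi-\tilde\pi\|_1 .
\end{equation}
This part used only $d\geq C_0$ and $|\cN_k|\geq cn$.

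\emph{Few sample sizes matter.} If $N_i=N$, then $2N\leq T_i<4N$. Apply Markov's inequality to $T_i$ and to $1/(T_i+1)$, whose mean is at most $1/\|\lambda_i\|_1$. This gives $\E n_N\leq C'n\min\{d/N,N/d\}$. Summing over the geometric sequence of values of $N$, we find that with probability at least $1-\alpha/4$,
\begin{equation}\label{scales}
\sum_N\sqrt{n_N}\leq C'\sqrt n .
\end{equation}

\emph{Enough nodes are usable.} For $C_0$ large, $\|\lambda_i\|_1\geq4D$ for all $i\in R$. Let
\[
R_0=\{i\in R:\ T_i\geq\|\lambda_i\|_1/2,\ |x_i|\leq1\}.
\]
Given Step 1, the nodes of $R$ belong to $R_0$ independently, each with probability at least $1/4$. They then satisfy $N_i\geq c'd_i$. With probability $1-o(1)$, $|R_0\cap\cN_k|\geq c'n$ for all $k$. We claim that, also with probability $1-o(1)$,
\begin{equation}\label{lower}
\sum_{i\in R_0}\sqrt{N_i}\,\dist(y_i,V)\geq c'n\sqrt d\,\cD_L(\Pi)\qquad\text{for every list $V$ of $L$ points of $\R^p$}.
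\end{equation}

To see this, take a list $V'$ of $L$ PMFs and put $\mu_i=\sqrt{d_i}\min_{v\in V'}\|\pi_i-v\|_1$. Then
\[
\sum_{i=1}^n\mu_i\geq n\sqrt d\,\cD_L(\Pi)\geq\frac{n^{1-1/(4m)}}{\sqrt m},\qquad\max_i\mu_i\leq2n^{1/4},
\]
where we used $d_i\leq\sqrt n\,\theta_{\max}\|\theta\|$. Apply the multiplicative Chernoff bound, first to the split and then to the choice of $R_0$ within $R$. It gives $\sum_{i\in R_0}\mu_i\geq\frac1{32}\sum_i\mu_i$, except with probability $2\exp(-c'n^{3/4-1/(4m)}/\sqrt m)$.

The exponent is of larger order than $L\log(n)$, both when $L\leq\log(n)$ and when $\log(n)<L\leq n^{2/3}$. A union bound over lists drawn from an $n^{-2}$-net extends the inequality to all $V'$, with $1/64$ in place of $1/32$. Finally, moving each point of $V$ to a nearest point in the range of $\Psi$ at most doubles $\dist(y_i,V)$. With \eqref{bilip}, this proves \eqref{lower}.

\medskip
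We now work on the event that $y$ fits and all the bounds above hold. It has probability at least $1-\alpha/2-o(1)$. Suppose the test accepts, so that some $y^0$ with values in a list $V$ of $L$ points also fits. We will show that
\begin{equation}\label{upper}
\sum_{i\in R_0}\sqrt{N_i}\,\dist(y_i,V)\leq C'n\sqrt d\,\rho_n .
\end{equation}
This contradicts \eqref{lower} when $C_1$ is large. The risk is then at most $3\alpha/4+o(1)$, which proves the theorem.

For a cell $(N,g)$, let $V_{N,g}=(V-g)\sqrt{N/D}$ and $f_{N,g}=\dist(\cdot,V_{N,g})$. For $i\in I_{N,g}$,
\[
x_i^0\in V_{N,g},\qquad\sqrt{N_i}\,\dist(y_i,V)=\sqrt D\,f_{N,g}(x_i).
\]
Every non-empty cell has $f_{N,g}(0)\leq a_n$. For each $N$ and $t\geq1$, at most $CLt^p$ cells have $f_{N,g}(0)\leq t$.

Suppose we select at most $b$ cells for each $N$. Attach to each a polynomial $\varphi_{N,g}$ of degree at most $D$ that is bounded by $\Lambda_0$ on the unit ball. Since both $y$ and $y^0$ satisfy \eqref{fit}, the Cauchy--Schwarz inequality, (P3) and \eqref{scales} give
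\begin{equation}\label{master}
\sum_{\text{selected }(N,g)}\ \sum_{i\in I_{N,g}}\bigl[\varphi_{N,g}(x_i)-\varphi_{N,g}(x_i^0)\bigr]\leq C'C^D\Lambda_0\sqrt{bn}.
\end{equation}
This bound is deterministic, so the polynomials may depend on $V$ in any way. The constants $C$ that are raised to the power $D$ or $L$ below do not depend on $\eta$. We take $\eta$ so small that all such powers are at most $n^{1/20}$.

\subsection{The case $L\leq\eta\log(n)$}

Here $D=2L$ and $m=L-K+1$. Let $s\in\{m,L\}$ and let $\delta\in(0,1]$ be a constant. Suppose for now that every point of $\R^p$ is at distance at least $\delta$ from at least $L-s$ points of $V$. Since $N\geq D$, the same holds for each $V_{N,g}$. Let $\varepsilon=C_5n^{-1/(4s)}$, with $C_5=C_5(K)$ large. We have $\varepsilon\leq C_5e^{-1/(4\eta)}\leq1$ when $\eta$ is small.

First consider the cells with $f_{N,g}(0)\leq2$. There are at most $CL$ of them for each $N$, and $f_{N,g}\leq3\min\{f_{N,g},1\}$ on the unit ball. Use the polynomials of Lemma~\ref{lem:poly} in \eqref{master}. Since $L-s\leq p$, the factor $\delta^{-2(L-s)}$ is a constant. By (i)--(iii), the sum of $f_{N,g}(x_i)$ over the nodes of $R_0$ in these cells is at most
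\[
Cn\varepsilon/L+C'C^L\varepsilon^{1-2s}\sqrt n
=Cn\varepsilon/L+C'C^LC_5^{-2s}\,n\varepsilon\leq C'n\varepsilon/L .
\]
The last step holds for $C_5$ large, because $s\geq L/K$.

For the other non-empty cells, use
\[
\varphi_{N,g}(x)=(a_n+1)\,4^L\prod_{v\in V_{N,g}}\frac{|x-v|^2}{|v|^2}.
\]
It is nonnegative and vanishes on $V_{N,g}$. On the unit ball, $f_{N,g}\leq a_n+1\leq\varphi_{N,g}\leq(a_n+1)9^L$. By \eqref{master} with $b=CLa_n^p$, these cells contribute at most $C'n^{0.6}$, which is $o(n\varepsilon/L)$. Multiplying both contributions by $\sqrt D$, we obtain
\begin{equation}\label{withs}
\sum_{i\in R_0}\sqrt{N_i}\,\dist(y_i,V)\leq C'\,\frac{n^{1-1/(4s)}}{\sqrt L}.
\end{equation}

We apply \eqref{withs} twice. For $s=L$, its hypothesis is empty, so the left side is at most $C'n$. Each $\cN_k$ has $c'n$ nodes in $R_0$, all with $N_i\geq c'd$. Hence each $\cN_k$ contains a node with $\dist(y_i,V)\leq C'/\sqrt d$.

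Nodes in different sets $\cN_k$ have $\|\pi_i-\pi_j\|_1\geq1$. By \eqref{bilip}, when $C_0$ is large, $V$ contains $K$ points at mutual distances at least $2\delta$, for a constant $\delta>0$. Every point of $\R^p$ is then at distance at least $\delta$ from at least $K-1=L-m$ points of $V$. So \eqref{withs} holds with $s=m$, which gives \eqref{upper}.

\subsection{The case $L>\eta\log(n)$}

Here $D\asymp m\asymp\log(n)$, $a_n\leq C'$, and $\sqrt d\,\rho_n\asymp1/\sqrt{\log(n)}$. For each non-empty cell, (P1) gives a polynomial of degree at most $D$ that is within $C'/D$ of $f_{N,g}$ on $\{|x|\leq a_n\}$. It is bounded by $C'$ there. This ball contains $x_i$ and $x_i^0$ for every node of the cell, and $f_{N,g}(x_i^0)=0$. By \eqref{master} with $b=C'L$,
\[
\sum_{N,g}\ \sum_{i\in I_{N,g}}f_{N,g}(x_i)\leq C'n/D+C'n^{1/20}\sqrt{Ln}\leq C'n/D,
\]
because $L\leq n^{2/3}$. Multiplying by $\sqrt D$ gives \eqref{upper}. \qed

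\section{Proof of Theorem~\ref{thm:blocks}}\label{sec:blocks}

Write $w=\sqrt{\log(n)/d}$, so that $\kappa_n=\log(n)/\log(1+w)$.

\subsection{Part (a)}

Let $\ell=\min\{1,w\}$ and $s=\lceil b\ell\kappa_n\rceil$, for a large constant $b>2$. Partition the simplex into at most $C\ell^{-p}$ sets of $\ell^1$-diameter at most $\ell$. By Carath\'eodory's theorem, the conditional law of $F$ on each set has the same moments of degree below $s$ as some law on at most $Cs^p$ points of the closure of that set. Mix these laws with the masses that $F$ gives to the sets. The result is a law $G$ with at most $C'\kappa_n^p$ atoms.

Since $\log(1+w)\leq w$, we have
\[
\frac{s}{d\ell^2}\geq\frac{bw^2}{\ell\log(1+w)}\geq b\max\{1,w\}.
\]
So, for $b$ large, the ratio $C'd\ell^2/s$ in Lemma~\ref{lem:match} is at most $1/(1+\max\{1,w\})$, and the bound in that lemma is at most $8(1+\max\{1,w\})^{-s}$. If $w\geq1$, this is at most $8n^{-b}$. If $w<1$, then $s\geq b\log(n)$, and it is at most $8n^{-b\log2}$.

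Total variation is jointly convex and is bounded by the $L^2$-distance of Lemma~\ref{lem:match}. By Section~\ref{sec:colors}, $\mathrm{TV}(\PP_F,\PP_G)\leq n\,(8n^{-b\log2})^{1/2}\to0$ for $b$ large.

\subsection{Part (b)}

After decreasing $c$, we have $|\cN_k|\geq cn$ for all $k$ with probability $1-o(1)$. The density of $F$ is bounded below on a fixed simplex $\Delta_0$ inside the interior of the probability simplex.

\emph{Suppose $d\geq C_0\lceil\log(n)\rceil$.} Any $L$ balls of radius $c'L^{-1/p}$ cover at most half of $\Delta_0$. By Lemma~\ref{lem:far}, $\cD_L(\Pi)\geq c'L^{-1/p}\geq c'c_2^{-1/p}/\kappa_n$ with probability $1-o(1)$. On the other hand, $\sqrt t\,e^{-t/4}$ is bounded for $t>0$. Taking $t=\log(n)/m$ gives $\rho_n\leq C/\sqrt{d\log(n)}\leq C'/\kappa_n$. For $c_2$ small, Theorem~\ref{thm:UB} applies.

\emph{Suppose $C_0\leq d<C_0\lceil\log(n)\rceil$.} Then $w\geq c'$. We use the nodes whose degrees happen to be large. Let $s=\lfloor a\kappa_n\rfloor$ for a small constant $a$. Let $\mathbf{v}(y)$ be the vector of all $\binom{s+p}{p}$ monomials in $y\in\R^p$ of degree at most $s$. For $c_2$ small, its length exceeds $L$.

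Carry out Steps 1--2 of Section~\ref{sec:test}. For $i\in R$ with $T_i\geq2s$, estimate each entry of $\mathbf{v}(y_i)\mathbf{v}(y_i)'$ by its $U$-statistic in $Z_{i,1},\ldots,Z_{i,2s}$. Let $\widehat{\mathbf{M}}$ be the sum of these matrices, and reject if its smallest eigenvalue exceeds $n^{0.6}$.

Condition on Step 1 and on the memberships of the nodes in $S$. The summands are then independent, have entries in $[0,1]$, and have dimension $O(\log^p n)$. So, with probability $1-o(1)$, $\widehat{\mathbf{M}}$ is within $n^{0.6}$ in operator norm of
\[
\mathbf{M}=\sum_{i\in R}\E\bigl[1\{T_i\geq2s\}\,\mathbf{v}(y_i)\mathbf{v}(y_i)'\bigr].
\]
Under the null, $\mathbf{M}$ has rank at most $L$, so the type I error is $o(1)$.

Under $\PP_F$, the first part of Section~\ref{sec:prep} applies. Given $\pi_i$, the variable $T_i$ is Poisson with mean at least $\lambda=\min\{c'd,2s\}$. Since $s/d\leq C'w^2$,
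\[
\PP(T_i\geq2s\mid\pi_i)\geq\frac{e^{-\lambda}\lambda^{2s}}{(2s)!}\geq\bigl(C'(1+w^2)\bigr)^{-2s}\geq n^{-C'a}.
\]
By \eqref{bilip}, the simplex $\Psi(\Delta_0)$ contains a ball of radius $c'$ on which $y_i$ has density at least $c'$. By (P3), the smallest eigenvalue of $\E[\mathbf{v}(y_i)\mathbf{v}(y_i)']$ is at least $(C')^{-s}\geq n^{-C'a}$.

Hence the smallest eigenvalue of $\mathbf{M}$ is at least $|R|\,n^{-C'a}$. For $a$ small, this exceeds $n^{0.9}$ with probability $1-o(1)$. So the type II error is $o(1)$. \qed

\end{document}
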